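# A Short Proof of the Convergence of Leveraging

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rätsch, Mika and Warmuth proved that leveraging algorithms such as AdaBoost, Logistic Regression and LS-Boost converge linearly, even with an approximately optimal base learner. We derive their theorem from one chain of three inequalities. The line search is tested with a step proportional to the distance to a comparison point, scaled so that two Taylor remainders cancel. The proof needs no error bound and no Polyak–Łojasiewicz inequality, and it does not assume that a minimizer exists. A separate elementary argument covers box constraints and $\ell_1$ regularization.

## 1 Introduction

A leveraging algorithm builds a linear combination of hypotheses one term at a time. In each iteration a base learner proposes a hypothesis, and a line search on the training loss $G$ fixes its coefficient. The main result of Rätsch, Mika and Warmuth [RMW01, Theorem 7] says that every iteration removes a fixed fraction of the excess loss. The hypotheses may be linearly dependent, the curvature of $G$ is controlled only on bounded sets, and the base learner need only be within a factor $\delta$ of optimal, in either of two senses. We prove this theorem in full from Taylor's formula and the equivalence of norms in finite dimension.

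**Relation to Previous Work** The proof in [RMW01] converts both selection rules into a condition on step lengths, bounds all candidate steps, and then invokes the coordinate descent theorem of Luo and Tseng [LT92]. Telgarsky [Tel12] gave another proof for a family of classification losses, based on duality.

The shortest arguments we know are those of Karimi, Nutini and Schmidt [KNS16] and of Locatello et al. [LRK+18, Theorem 5]; see also [NSL+15, LM20]. They pass through two estimates involving the size of the gradient. Minimizing an upper quadratic model shows that a step gains a multiple of the squared gradient norm. Minimizing a lower model gives the Polyak–Łojasiewicz inequality, which bounds the excess loss by a multiple of the same quantity. To handle dependent hypotheses, [KNS16] appeals to Hoffman's theorem, while [LRK+18] uses the norm whose unit ball is the convex hull of the hypotheses. The latter is the closest work, and we take this norm from it. Its theorem assumes global curvature bounds and treats one of the two selection rules.

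Our proof uses neither estimate. It compares the gain of a step with the excess loss directly, by letting the two quadratic terms cancel. This device is known from other settings, notably dual coordinate ascent [SZ13], and a related rescaling of quadratic models is used in [KKSJ19]. Our rate is that of [LRK+18] with local constants, so the contribution is the shorter proof and not a better bound.

Section 2 fixes the setting, and Section 3 contains the whole proof of the main theorem. Section 4, which that proof does not use, treats box constraints and regularization.

## 2 Leveraging algorithms revisited

### 2.1 The General Case

We identify a hypothesis with its vector of outputs on the $N$ training examples. These vectors are the columns $H_1,\dots,H_J$ of a matrix $H$, and $\mathcal H$ denotes the set of columns. A coefficient vector $\alpha\in\mathbb R^J$ has output $u=H\alpha$ and loss $G(u)$. The weighting at $u$ is $d=-\nabla G(u)$, and the *edge* of $h\in\mathcal H$ is $\langle d,h\rangle$.

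> **Algorithm 1 – Leveraging.** Start with $\alpha^0=0$ and write $u_t=H\alpha^t$. For $t=0,1,\dots$:
>
> (a) Obtain a hypothesis $\hat h_t=H_{j_t}$ from the base learner.
>
> (b) Let $\hat\alpha_t$ minimize $G(u_t+a\hat h_t)$ over $a\in\mathbb R$.
>
> (c) Form $\alpha^{t+1}$ by adding $\hat\alpha_t$ to coordinate $j_t$ of $\alpha^t$.

AdaBoost and Logistic Regression use $G(u)=\sum_n e^{-y_nu_n}$ and $G(u)=\sum_n\log(1+e^{-y_nu_n})$, with $y_n=\pm1$. LS-Boost uses $G(u)=\frac12\sum_n(y_n-u_n)^2$.

### 2.2 The Optimization Problem

The aim is to solve

$$\min_{\alpha\in\mathbb R^J}G(H\alpha),\tag{1}$$

that is, to minimize $G$ over $V=\operatorname{span}\mathcal H$. We write $\epsilon_t=G(u_t)-\inf_VG$ for the excess loss.

### 2.3 Preliminaries

We keep the assumptions of [RMW01]. The set $\mathcal H$ is finite, $\mathcal H=-\mathcal H$ and $0\notin\mathcal H$. The loss satisfies:

**(A)** $G:\mathbb R^N\to\mathbb R$ is twice differentiable, and on each bounded set the eigenvalues of its Hessian lie between two positive constants.

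Since $h$ and $-h$ span the same line, the sign convention for $d$ has no effect on the outputs of Algorithm 1. We write $|\cdot|$ for the Euclidean norm, and

$$\Delta(u,h)=G(u)-\inf_{a\in\mathbb R}G(u+ah)\ \ge 0$$

for the gain of a line search.

## 3 Main Result

We first bound the gain of one line search and then apply the bound along a run of Algorithm 1.

### 3.1 One Step of Coordinate Descent

Give $V$ the norm $\|\cdot\|$ whose unit ball is $\operatorname{conv}\mathcal H$. It is equivalent to $|\cdot|$ on $V$. By (A) and Taylor's formula, for each $R>0$ there are therefore constants $0<m<L$ such that

$$\frac m2\|w-u\|^2\ \le\ G(w)-G(u)-\langle\nabla G(u),w-u\rangle\ \le\ \frac L2\|w-u\|^2\tag{2}$$

for all $u,w\in V$ of norm at most $3R$.

**Proposition 1 (One Step).** *Let $u,v\in V$ have norm at most $R$, and let $\delta\in(0,1]$. If the edge of $h\in\mathcal H$ at $u$ is at least $\delta$ times the largest edge, then*

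$$\Delta(u,h)\ \ge\ \frac{\delta^2m}{L}\,\bigl(G(u)-G(v)\bigr).$$

*Proof.* Put $d=-\nabla G(u)$, $r=\|v-u\|\le2R$ and $\theta=\delta m/L<1$. Then $\|u+\theta rh\|\le3R$, and

$$\begin{aligned}G(u)-G(u+\theta rh)\ &\ge\ \theta r\langle d,h\rangle-\tfrac L2\theta^2r^2\\ &\ge\ \theta\delta\Bigl(\langle d,v-u\rangle-\tfrac m2r^2\Bigr)\\ &\ge\ \theta\delta\,\bigl(G(u)-G(v)\bigr).\end{aligned}\tag{3}$$

The first line is the upper bound in (2), since $\|h\|\le1$. The second uses $L\theta=\delta m$ and $r\langle d,h\rangle\ge\delta\langle d,v-u\rangle$, which holds because $v-u\in r\operatorname{conv}\mathcal H$. The third is the lower bound in (2). □

### 3.2 Leveraging and Coordinate Descent

**Definition 2 ($\delta$-Optimality [RMW01]).** *Let $\delta\in(0,1]$. A base learner is $\delta$-optimal if, at the current output $u$, it always returns an $h\in\mathcal H$ that satisfies at least one of*

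1. $\langle d,h\rangle\ge\delta\max_{h'\in\mathcal H}\langle d,h'\rangle$, *where* $d=-\nabla G(u)$,
2. $\Delta(u,h)\ge\delta\max_{h'\in\mathcal H}\Delta(u,h')$.

The following is Theorem 7 of [RMW01], without its assumption that the solutions of (1) are finite.

**Theorem 3.** *Let $G$ satisfy (A), and let Algorithm 1 generate $\alpha^0,\alpha^1,\dots$ with a $\delta$-optimal base learner. Suppose that the $\alpha^t$, or merely the outputs $u_t$, are bounded. Then (1) has a solution, every limit point of $\{\alpha^t\}$ is a solution, and there is $1<\eta<\infty$ such that for all $t\ge0$*

$$\epsilon_{t+1}\le\Bigl(1-\frac1\eta\Bigr)\epsilon_t,\qquad\text{and hence}\qquad\epsilon_t\le\Bigl(1-\frac1\eta\Bigr)^t\epsilon_0.$$

*Proof.* Fix $v\in V$, choose $R$ larger than $\|v\|$ and all $\|u_t\|$, and put $\eta=L/(\delta^2m)$. Under condition 1, apply Proposition 1 to $\hat h_t$. Under condition 2, apply it with $1$ in place of $\delta$ to a hypothesis of largest edge, and note that $\hat h_t$ gains at least $\delta$ times as much. Since gains are nonnegative and $\delta\ge\delta^2$, both cases give

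$$G(u_t)-G(u_{t+1})\ \ge\ \frac1\eta\,\bigl(G(u_t)-G(v)\bigr).\tag{4}$$

The values $G(u_t)$ are nonincreasing and bounded, so the left side tends to $0$ and $\lim_tG(u_t)\le G(v)$. As $v$ was arbitrary, $G(u_t)\to\inf_VG$. By continuity, every limit point of $\{\alpha^t\}$ solves (1), and any limit point $u^*$ of the bounded sequence $\{u_t\}$ minimizes $G$ on $V$. Taking $v=u^*$ in (4) gives the rate. □

Tying the trial step to the distance $r$, and not to the edge, also disposes of the side conditions. The trial point stays in a ball fixed before $m$ and $L$ are chosen, so local curvature bounds need no level-set argument. The comparison point is arbitrary, so no minimizer has to be found in advance.

Each line of (3) uses one hypothesis: the upper curvature bound, the quality of the base learner, and the lower curvature bound. All three can be equalities at once. For $N\ge2$, take the signed unit vectors as $\mathcal H$, with $v=(1,\dots,1)$, $G(w)=\frac12|w-v|^2$, $u=0$, $\delta=L=1$ and $m=1/N$.

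Corollary 8 of [RMW01] assumes finite solutions in place of bounded iterates. To cover it we use a standard fact.

**Lemma 4.** *A closed convex function $\varphi$ on a finite-dimensional space that has a unique minimizer $x^*$ has compact sublevel sets.*

*Proof.* By lower semicontinuity, $\varphi\ge\varphi(x^*)+c$ on the unit sphere around $x^*$, for some $c>0$. By convexity, $\varphi(x)\ge\varphi(x^*)+c|x-x^*|$ outside that sphere. The sublevel sets are thus bounded as well as closed. □

**Corollary 5.** *Let $G$ satisfy (A), let the base learner be $\delta$-optimal, and suppose that (1) has a solution. Then the conclusions of Theorem 3 hold with $\eta$ depending only on $G$, $\mathcal H$ and $\delta$, and $\alpha^t$ converges geometrically to a solution. This applies to AdaBoost, Logistic Regression and LS-Boost.*

*Proof.* By strict convexity the minimizer of $G$ on $V$ is unique, so $\{u\in V:G(u)\le G(0)\}$ is compact. Hence all line searches attain their minimum, and a single $R$ bounds $u^*$ and the outputs of every run. Theorem 3 applies.

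Since $\langle\nabla G(u_{t+1}),\hat h_t\rangle=0$, the lower bound in (2) gives $\frac m2\hat\alpha_t^2\|\hat h_t\|^2\le\epsilon_t-\epsilon_{t+1}\le\epsilon_t$. So the steps $\hat\alpha_t$ decay geometrically, and $\alpha^t$ converges geometrically. Finally, the three losses have continuous positive definite Hessians and thus satisfy (A). □

## 4 Regularized Leveraging approaches

The treatment of $\ell_1$ regularization in [RMW01] uses the Luo–Tseng theorem with a linear term and box constraints. We prove that theorem here too, so that nothing depends on it as a black box.

### 4.1 Coordinate Descent on a Box

Let $\mathcal S=\prod_j\mathcal S_j$ be a product of closed, possibly unbounded intervals. Let $H$ be any matrix without a zero column, and put

$$F(\alpha)=G(H\alpha)+\langle b,\alpha\rangle.$$

Let $\alpha^{t+1,j}$ minimize $F$ over the points of $\mathcal S$ that agree with $\alpha^t$ outside coordinate $j$. Coordinate descent starts at some $\alpha^0\in\mathcal S$ with $F(\alpha^0)<\infty$ and sets $\alpha^{t+1}=\alpha^{t+1,j_t}$. In this section $\epsilon_t=F(\alpha^t)-\inf_{\mathcal S}F$.

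We collect the results of all $J$ line searches in one point $z^t\in\mathcal S$, with $z^t_j=\alpha_j^{t+1,j}$. Iteration $t$ is called *$\beta$-greedy* if its step length $\lambda_t=|\alpha^{t+1}-\alpha^t|$ satisfies $\lambda_t\ge\beta\max_j|z_j^t-\alpha_j^t|$.

**Theorem 6 (cf. [LT92]).** *Let $G:\mathbb R^N\to\mathbb R\cup\{\infty\}$ be closed and convex, with an open domain on which it is strictly convex and has a locally Lipschitz gradient. Suppose that $F$ has a minimizer $\alpha^*$ on $\mathcal S$ and that $G$ is strongly convex near $u^*=H\alpha^*$. Fix $\beta>0$, and suppose that for every $t$ at least half of the first $t$ iterations are $\beta$-greedy.*

*Then there is $1<\eta<\infty$ such that $\epsilon_{t+1}\le(1-1/\eta)\epsilon_t$ at every $\beta$-greedy iteration, and $\alpha^t$ converges geometrically to a minimizer.*

When all iterations are $\beta$-greedy, this gives the results quoted as Theorems 1 and 4 in [RMW01], with $G$ closed as in [LT92]. The plan of freezing the binding coordinates and then bounding the distance to $u^*$ by the step length is due to Luo and Tseng. The version below does not use Hoffman's theorem. Its constant $\eta$ is not explicit and may depend on the run.

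*Proof.* Let $T$ be the set of $\beta$-greedy iterations. Write $u_t=H\alpha^t$, $p=\nabla F(\alpha^*)$ and $D(w,u)=G(w)-G(u)-\langle\nabla G(u),w-u\rangle$. For $\alpha\in\mathcal S$,

$$F(\alpha)-F(\alpha^*)=D(H\alpha,u^*)+\sum_jp_j(\alpha_j-\alpha_j^*),\tag{5}$$

and every term on the right is nonnegative by the optimality of $\alpha^*$. So $F(\alpha)\le F(\alpha^0)$ places $H\alpha$ in $K=\{u:D(u,u^*)\le\epsilon_0\}$. By Lemma 4, $K$ is a compact subset of the domain. In particular the line searches attain their minima, and their optimality conditions give

$$\epsilon_t-\epsilon_{t+1}\ \ge\ D(u_t,u_{t+1}).\tag{6}$$

*1. The steps vanish.* On $K\times K$ the function $D$ is continuous and vanishes only on the diagonal. Thus (6) forces $u_{t+1}-u_t\to0$. As $H$ has no zero column, $\lambda_t\to0$. For $t\in T$, the points $z^t$ and $\alpha^{t+1,j}$ lie within $O(\lambda_t)$ of $\alpha^t$.

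*2. The outputs converge.* Let $u_t\to\bar u$ along a subsequence of $T$, and put $\bar p=H^\top\nabla G(\bar u)+b$. If $\bar p_j\ne0$, then late in the subsequence $\partial_jF(\alpha^{t+1,j})$ has the sign of $\bar p_j$. So $z_j^t$ is the endpoint of $\mathcal S_j$ that minimizes $x\mapsto\bar p_jx$. Hence

$$\langle\bar p,z^t-\alpha^*\rangle\ \le\ 0\ \le\ \langle p,z^t-\alpha^*\rangle.$$

Subtracting gives $\langle\nabla G(\bar u)-\nabla G(u^*),Hz^t-u^*\rangle\le0$. Since $Hz^t\to\bar u$, strict convexity yields $\bar u=u^*$, and so $\bar p=p$. The endpoints just found are therefore the $\alpha_j^*$, and (5) shows that $\epsilon_t\to0$ along the subsequence. By monotonicity, $\epsilon_t\to0$ along all $t$. Now (5) gives $u_t\to u^*$, and $\alpha^t_j\to\alpha_j^*$ whenever $p_j\ne0$.

*3. The binding coordinates freeze.* Let $p_j\ne0$. For large $t$, the derivative $\partial_jF(\alpha^{t+1})$ has the sign of $p_j$, so any update of coordinate $j$ ends at $\alpha_j^*$. Thus $\alpha_j^t$ is eventually constant, and equal to its limit $\alpha_j^*$. By (5), for large $t$,

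$$\epsilon_t=D(u_t,u^*)=O(|u_t-u^*|^2).\tag{7}$$

*4. The step length bounds the distance.* Sort the $t\in T$ into finitely many classes, according to the smallest face of $\mathcal S$ that contains $z^t$. Consider an infinite class. Let $I$ be the set of $j$ for which $z_j^t$ is interior to $\mathcal S_j$, and let $W=\operatorname{span}\{H_j:j\in I\}$. For $s,t$ in the class we have $Hz^t-Hz^s\in W$. Letting $s\to\infty$ shows that $w_t:=Hz^t-u^*\in W$.

For $j\in I$ we have $\partial_jF(\alpha^{t+1,j})=0$, and in the limit $p_j=0$. So for large $t$ the vector $g_t=\nabla G(Hz^t)-\nabla G(u^*)$ satisfies $\langle g_t,H_j\rangle=\partial_jF(z^t)=O(\lambda_t)$. Expand $w_t$ in a fixed basis of $W$ chosen among these columns. With $\mu>0$ the modulus of strong convexity near $u^*$, we get

$$\mu|w_t|^2\ \le\ \langle g_t,w_t\rangle\ =\ O(\lambda_t|w_t|).$$

Hence $|u_t-u^*|=O(\lambda_t)$ in each infinite class, and therefore for all large $t\in T$.

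*5. The rate.* By (6) and strong convexity, $\lambda_t^2=O(\epsilon_t-\epsilon_{t+1})$ for all large $t$. Together with (7) and step 4, this gives $\epsilon_t\le\eta(\epsilon_t-\epsilon_{t+1})$ for some $\eta>1$ and all large $t\in T$.

Consider the finitely many remaining $t\in T$. If $\lambda_t>0$, then $\epsilon_t-\epsilon_{t+1}>0$ by (6). If $\lambda_t=0$, then $z^t=\alpha^t$, so $\alpha^t$ satisfies the optimality condition in every coordinate and $\epsilon_t=0$. Enlarging $\eta$ thus covers all of $T$.

It follows that $\epsilon_t\le(1-1/\eta)^{t/2}\epsilon_0$. Since $\lambda_t^2=O(\epsilon_t)$, the sequence $\alpha^t$ converges geometrically, and its limit is a minimizer. □

### 4.2 The $\ell_1$-Regularized Algorithm

We return to the hypotheses of Section 2 and take $\mathcal S=\mathbb R_+^J$ and $b=(\gamma,\dots,\gamma)$ with $\gamma>0$. If $e_j$ is the current edge of $H_j$, then $\partial_jF=\gamma-e_j$. In this notation the regularized algorithm of [RMW01] reads as follows.

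> **Algorithm 2 – Regularized leveraging.** Start with $\alpha^0=0$. For $t=0,1,\dots$:
>
> (a) Obtain an index $k$ from the base learner.
>
> (b) Among the indices with a positive coefficient, let $l$ have the smallest edge.
>
> (c) If $l$ exists and $\gamma-e_l>e_k-\gamma$, minimize $F$ over $\alpha_l\ge0$. Otherwise minimize $F$ over $\alpha_k\ge\alpha_k^t$.

We require of the base learner that

$$e_k-\gamma\ \ge\ \delta\,(\max_je_j-\gamma)\qquad\text{whenever }\max_je_j>\gamma.\tag{8}$$

Corollary 11 of [RMW01] is stated with condition 1 of Definition 2 instead. That condition implies (8) when $\delta=1$, but it is too weak when $\delta<1$. For example, let $\mathcal H$ be the signed unit vectors of $\mathbb R^2$, with $G(u)=\frac12|u-(1,\frac12)|^2$, $\gamma=\frac34$ and $\delta=\frac12$. The base learner may return $(0,1)$ forever, and the algorithm then stays at the non-optimal point $0$. The threshold $\gamma$ must therefore be subtracted as in (8).

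**Corollary 7.** *Let $G$ satisfy (A) and be bounded below, and let the base learner satisfy (8) for some $\delta\in(0,1]$. Then the iterates of Algorithm 2 converge geometrically to a minimizer of $F$ on $\mathbb R^J_+$, and $\epsilon_t\le(1-1/\eta)^{t/2}\epsilon_0$ for some $1<\eta<\infty$.*

*Proof.* The set $\{\alpha\ge0:F(\alpha)\le F(0)\}$ is compact and convex. So a minimizer exists, and on this set all $\partial_j^2F$ lie in some interval $[m',L']$ with $m'>0$.

Let $\sigma$ be the largest of the numbers $e_j-\gamma$, over all $j$, and $\gamma-e_j$, over those $j$ with $\alpha^t_j>0$. If $\sigma\le0$, then $\alpha^t$ is optimal and $z^t=\alpha^t=\alpha^{t+1}$.

If $\sigma>0$, then by (8) step (c) selects a feasible direction along which $F$ has slope at most $-\delta\sigma$. In particular the restriction $\alpha_k\ge\alpha_k^t$ is inactive, so the step is an exact coordinate minimization. Every line search from $\alpha^t$ has length at most $\sigma/m'$. The selected one has length at least $\delta\sigma/L'$, unless it sets a positive coefficient to zero.

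With $\beta=\delta m'/L'$, each iteration is thus $\beta$-greedy or removes an index from the support. The support starts empty and grows by at most one index per iteration. So at most half of the first $t$ iterations remove an index, a count also used in [KKSJ19]. Theorem 6 applies. □

## 5 Conclusion

The linear convergence of leveraging follows from the chain (3). A step along a good hypothesis, with length proportional to the distance to any comparison point, recovers a fixed share of the difference in loss. This handles dependent hypotheses, local curvature bounds and both kinds of approximate base learner. Of the two finiteness assumptions in the original theorem, either one suffices. Box constraints need the additional argument of Section 4, which is elementary but does not give an explicit rate.
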